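# A Power Law for Reward Learning with Narrow Smearing, and Its Failure at Hölder Exponent One-Third

Claude

*Autonomous unpublished manuscript*

This paper determines the asymptotic response distribution of Suppes's linear model for a continuum of responses when the subject learns only from his own successes. Responses lie on a circle, and the probability of success is a positive continuous function of the response. The smearing density is symmetric and exponentially bounded, and its width σ tends to zero while the learning parameter θ stays fixed.

In the experiment described by Suppes (1959), the subject points at the rim of a disk and is then shown the correct position. The mean response distribution obeys a closed linear recursion. Its limit depends on the smearing distribution, which cannot be observed directly.

In many tasks of skill no correct position is shown. Response $x$ is rewarded with probability $p(x)$, a rewarded response serves as its own point of reinforcement, and a failure changes nothing. Write $k_\sigma$ for the smearing density, $j_n$ for the subject's response density on trial $n$ given his history, and $r_n=Ej_n$. The recursion becomes

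$$r_{n+1}(x)=r_n(x)+\theta\int k_\sigma(x-y)p(y)r_n(y)\,dy-\theta\int p(y)\,E[j_n(x)j_n(y)]\,dy. \tag{1}$$

The mean now depends on the second cross-moments, these depend on the third, and so on without end.

Suppes expected the smearing, measured in radians, to narrow as the disk grows. We obtain three results about this limit. Here $r_\sigma$ denotes the asymptotic response density.

The first is a power law. If $p$ is Hölder continuous with any exponent greater than 1/3, or is continuous and of bounded variation, then $r_\sigma$ converges uniformly to

$$r_*(x)=\frac{p(x)^{2/\theta-1}}{\int_0^{2\pi}p(y)^{2/\theta-1}\,dy}. \tag{2}$$

The shape of the smearing distribution has disappeared.

The second is that 1/3 is the exact threshold, for every $0<\theta<1$ and every admissible smearing shape. At exponent 1/3 the law can fail. There are even schedules, Hölder with every exponent below 1/3, for which *every* distribution on the circle is a weak limit of $r_\sigma$ along some sequence of widths. Along one such sequence the subject settles on the least rewarded response.

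The third explains the threshold. Under a smooth schedule with $\int[(\log p)']^3\neq0$, and for small σ, the responses travel around the disk forever, at a speed that we compute to leading order. The same cubic effect, too weak to disturb Equation 2 for smooth schedules, overturns it for rough ones. The first two results both follow from an integral formula for $r_\sigma$ that holds for every positive continuous $p$ once σ is small.

Schedules of this kind were introduced into the continuous theory by Suppes and Zinnes (1961, 1966), who derived closed-form predictions and ran a target experiment on a circle. I know of no earlier determination of the limit in Equation 1 for general $p$ and $\theta<1$. A related rule is the learning automaton of Howell et al. (1997), whose local convergence was studied by Rodríguez, Grau, and Nowé (2011).

Equation 2 has the form of Baum's (1974) generalized matching law. For smooth $p$ it is the counterpart of Lande's (1976) formula for a mean phenotype under selection and drift, derived with the variance held constant. See also Champagnat and Lambert (2007) and Brotto, Bunin, and Kurchan (2015). The threshold and the rotation formula appear to be new. The exponent 1/3 arises from a cubic flux, as it does in Onsager's problem for ideal fluids (Constantin, E, and Titi, 1994; Isett, 2018). That analogy guided the counterexamples, but no result about fluids is used.

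## Axioms

We treat the response $A_n$ on trial $n$ as a real number, of which the apparatus records the value modulo $2\pi$. Its conditional distribution given the preceding trials is $\mu_n$. Throughout,

$$0<\theta<1,\qquad \alpha=1-\theta,\qquad \beta=2/\theta,\qquad 0<\sigma\le1 .$$

**Axiom R1.** *The smearing distribution $K_y$ is the distribution of $y+\sigma\xi$, where $\xi$ has variance 1 and an even density $k$ satisfying $k(z)\le Ce^{-a|z|}$ for some $a,C>0$.*

**Axiom R2.** *Given the preceding trials and $A_n=x$, trial $n$ is rewarded with probability $p(x)$. The schedule $p$ is continuous and $2\pi$-periodic, and $0<p\le1$.*

**Axiom R3.** *If trial $n$ is rewarded, then $\mu_{n+1}=\alpha\mu_n+\theta K_{A_n}$. Otherwise $\mu_{n+1}=\mu_n$.*

After rescaling, Axiom R1 covers the normal density and the parabolic, cosine, and exponential densities of Suppes's examples. We put $h=\log p$. The letters $C$ and $a$ denote positive constants that may change from line to line.

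## Existence of the Asymptotic Response Distribution

We first cut the experiment into blocks between which only one number is remembered. The device is of the kind used by Comets, Fernández, and Ferrari (2002).

**THEOREM 1.** *The distribution of $A_n$ modulo $2\pi$ converges in total variation to a limit with a continuous density $r_\sigma$, independent of $\mu_1$. This limit also gives the almost sure long-run response frequencies. If $\mu_1=K_{x_0}$, then $A_n/n$ converges almost surely and in mean to a constant $\Omega_\sigma$, and the mean $m_n$ of $\mu_n$ satisfies*

$$E\int|x-m_n|^j\,\mu_n(dx)\le C_j\sigma^j\qquad(j\ge1), \tag{3}$$

*with $C_j$ independent of $n$ and $\sigma$.*

**PROOF.** Fix $0<s_*<\min p$. For each integer $n$, take independent variables as follows:

- $G_n$, with $P(G_n=j)=\theta\alpha^{j-1}$ for $j\ge1$;
- $S_n\in\{0,1\}$, with mean $s_*$;
- $\xi_n$, with density $k$;
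- $U_n$, uniform on $[0,1]$.

Let $B_n$ be the $G_n$-th most recent rewarded response, and set $A_n=B_n+\sigma\xi_n$. If fewer than $G_n$ rewards have occurred, draw $A_n$ from $\mu_1$ instead; when $\mu_1=K_{x_0}$, do this by taking $B_n=x_0$. Reward the trial if $S_n=1$ or if $U_n\le(p(A_n)-s_*)/(1-s_*)$. This construction satisfies the axioms.

Define

$$d_n=\sup_{m>n}\,(G_m-S_{n+1}-\cdots-S_{m-1}),$$

which is finite by the Borel–Cantelli lemma. Call trial $n$ a *cut* if $S_n=1$ and $d_n=1$. A cut is rewarded, and no later $B_m$ comes from a trial before it.

We have $d_{n-1}=\max(G_n,d_n-S_n)$, and $d_n$ is independent of the variables of trials $n,n-1,\dots$. Read backward, $d_n$ is therefore a stationary irreducible Markov chain. For $1<b<1/\alpha$,

$$E[b^{d_{n-1}}\mid d_n]\le Eb^{G_1}+(1-s_*+s_*/b)\,b^{d_n}.$$

Its return times to 1 thus have exponential tails, and each return is a cut with probability $s_*$.

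A *block* consists of the variables $(G,S,\xi,U)$ from the trial after one cut through the next cut. By the strong Markov property, the blocks following the first positive cut are independent and identically distributed. Their length $\tau$ has an exponential tail, and $P(\tau=1)>0$. The $\xi$'s and $U$'s are independent of the positions of the cuts.

The responses at successive cuts form a Markov chain. A block of length one moves it by $\sigma\xi$, and some convolution power of the density of $\sigma\xi$ is bounded below on the circle. Hence this chain satisfies Doeblin's condition. Adjoining the current block and the position within it gives an aperiodic positive Harris chain. Such a chain converges in total variation and obeys the strong law (Meyn and Tweedie, 1993, Chapters 13 and 17).

This proves the convergence statements; convergence in mean follows from $|A_n-x_0|\le\sigma\sum_{1\le i\le n}|\xi_i|$. The limit density is continuous because it is the convolution of the bounded smearing density with the absolutely continuous limit law of $B_n$.

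Finally, let $y_n$ be the last rewarded response before trial $n$, or $x_0$ if there is none. If $c$ is the last cut before $n$, then $|A_n-y_n|\le2\sigma\sum_{c<i\le n}|\xi_i|$. Since $n-c$ has an exponential tail, $E\int|x-y_n|^j\mu_n(dx)\le C_j\sigma^j$. Jensen's inequality gives Equation 3. Q.E.D.

## Smooth Schedules

In this section $p$ is infinitely differentiable, $\mu_1=K_{x_0}$, and constants may depend on $p$. We use perturbed test functions, in the manner of Papanicolaou, Stroock, and Varadhan (1977).

Let $m$ be the mean of a distribution $\mu$, and let $M_2,M_3,M_4$ be its central moments. A reward at $m+z$ replaces $m$ by $m+\theta z$, and replaces the moments by

$$\begin{aligned}
M_2^+&=\alpha M_2+\theta\sigma^2+\alpha\theta z^2,\\
M_3^+&=\alpha M_3-3\alpha\theta z(M_2-\sigma^2)+\alpha\theta(1-2\theta)z^3,\\
M_4^+&=\alpha(M_4-4\theta zM_3+6\theta^2z^2M_2+\theta^4z^4)+\theta(\alpha^4z^4+6\alpha^2z^2\sigma^2+k_4\sigma^4),
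\end{aligned} \tag{4}$$

where $k_4=E\xi^4$. The expected change of a function $F(\mu)$ in one trial is

$$\mathcal LF(\mu)=\int p(x)\,[F(\alpha\mu+\theta K_x)-F(\mu)]\,\mu(dx).$$

We write $O(\sigma^j)$ also for a function of $\mu$ bounded by $C(\sigma^j+\int|x-m|^jd\mu)$. By Equation 3, its expectation on every trial is at most $C\sigma^j$. Products of moments and powers of σ of total degree $j$ are of this kind, by Hölder's inequality. Finally, let

$$\mathcal G\phi=p'\phi'+\tfrac\theta2\,p\phi''=\tfrac\theta2\,p^{1-\beta}(p^\beta\phi')'.$$

**THEOREM 2.** *If $p$ is smooth, then for each smooth periodic $\phi$, uniformly in $n$,*

$$E\phi(A_n)=(e^{n\sigma^2\mathcal G}\phi)(x_0)+O(\sigma).$$

*In particular, $\int\phi\,r_\sigma=\int\phi\,r_*+O(\sigma)$.*

**PROOF.** Taylor's formula and Equation 4 give, for smooth periodic $\psi$,

$$\mathcal L\,\phi(m)=\theta M_2\,\mathcal G\phi(m)+O(\sigma^3),\qquad
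\mathcal L[\psi(m)M_2]=\theta\,(p\psi)(m)\,(\sigma^2-\theta M_2)+O(\sigma^3). \tag{5}$$

Hence $F_\phi=\phi(m)+M_2\,\mathcal G\phi(m)/(\theta p(m))$ satisfies

$$\mathcal LF_\phi=\sigma^2\mathcal G\phi(m)+O(\sigma^3),$$

with a constant proportional to the $C^2$ norm of $\phi'$.

The operator $\mathcal G$ is a regular Sturm–Liouville operator on the circle, self-adjoint with weight $r_*$. Thus $\phi_t=e^{t\mathcal G}\phi$ converges to the constant $\int\phi\,r_*$ exponentially fast in every $C^j$ norm. With $t=(n-i)\sigma^2$, the expectation of $F_{\phi_t}(\mu_i)$ changes by $O(\sigma^3e^{-at})$ when $i$ increases by one. These changes sum to $O(\sigma)$. Since $E\phi(A_n)=EF_\phi(\mu_n)+O(\sigma^2)$, the theorem follows. Q.E.D.

The diffusion generated by $\mathcal G$ is reversible and has no net rotation. The learning process departs from it at a higher order.

**THEOREM 3.** *If $p$ is smooth, then*

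$$\Omega_\sigma=2\pi\Gamma\sigma^4\,\frac{\int_0^{2\pi}(h')^3}{\int_0^{2\pi}p^{\beta-1}\int_0^{2\pi}p^{-\beta}}+O(\sigma^5), \tag{6}$$

*where*

$$\Gamma=\frac{\alpha(2-\theta)}{6(3-2\theta)^2}\Big(\theta v_4+\frac{3\alpha}{\theta^2}\Big)>0,\qquad
v_4=\frac{6\alpha(1+3\alpha+\alpha^2)+(1+2\alpha)\theta k_4}{\theta^2(1+2\alpha+3\alpha^2)}.$$

**PROOF.** Let $\langle F\rangle$ be the limit of $N^{-1}\sum_{n\le N}EF(\mu_n)$, along a subsequence on which the finitely many averages used below converge. Then $\langle\mathcal LF\rangle=0$ whenever $EF(\mu_n)$ is bounded. Functions on the circle are evaluated at $m$, so Theorem 2 gives $\langle\psi\rangle=\int\psi r_*+O(\sigma)$.

Take $F$ equal to $\psi/p$ times $M_2$, $M_2^2$, and $M_4$ in turn. Equation 4 yields

$$\langle\psi M_2\rangle=\frac{\sigma^2}{\theta}\langle\psi\rangle+O(\sigma^3),\quad
\langle\psi M_2^2\rangle=v_{22}\sigma^4\langle\psi\rangle+O(\sigma^5),\quad
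\langle\psi M_4\rangle=v_4\sigma^4\langle\psi\rangle+O(\sigma^5), \tag{7}$$

where $v_{22}$ and $v_4$ solve the nonsingular system

$$\begin{aligned}
\theta^2(3-2\theta)\,v_{22}&=\alpha^2\theta^2v_4+2-\theta^2,\\
\theta^2(1+3\alpha^2)\,v_4&=6\alpha\theta^2v_{22}+6\alpha^2+\theta k_4 .
\end{aligned} \tag{8}$$

Elimination gives the stated value of $v_4$.

Now choose $\phi$ on the line with $\phi'=p^{-\beta}$. Because $\beta\theta=2$, the quadratic term is absent from the expansion

$$p(m+z)[\phi(m+\theta z)-\phi(m)]=\theta p^{1-\beta}\,(z+g_3z^3+g_4z^4)+O(|z|^5).$$

Here $g_3$ is a linear combination of $(h')^2$ and $h''$, and $g_4$ is one of $(h')^3$, $h'h''$, and $h'''$. The coefficients depend only on θ. If $h$ is linear with slope $s$, the left side equals $\theta p^{1-\beta}\sinh(sz)/s$. Therefore $(h')^2$ has coefficient $1/6$ in $g_3$, and $(h')^3$ has coefficient 0 in $g_4$.

Put $\Xi=3M_2(M_2-\sigma^2)-(1-2\theta)M_4$. Equation 4 gives

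$$\mathcal L[\psi M_3]=-\theta^2(3-2\theta)\,p\psi M_3-\alpha\theta\,(p'\psi+\theta p\psi')\,\Xi+O(\sigma^5).$$

With $\psi=p^{-\beta}g_3/(\theta(3-2\theta))$, the terms in $M_3$ cancel, and

$$\mathcal L[\phi(m)+\psi M_3]=\frac{\alpha}{6(3-2\theta)}\,p^{1-\beta}(h')^3\,\Xi+\mathcal R+O(\sigma^5). \tag{9}$$

Each term of $\mathcal R$ is a constant multiple of $p^{1-\beta}h'h''$ or $p^{1-\beta}h'''$, multiplied by $M_4$, $M_2^2$, or $\sigma^2M_2$. The product $r_*p^{1-\beta}$ is constant, and $h'h''$ and $h'''$ integrate to zero. So $\langle\mathcal R\rangle=O(\sigma^5)$ by Equation 7.

The average of the left side of Equation 9 is

$$\lim_n\frac{E\phi(m_n)}n=\frac{\Omega_\sigma}{2\pi}\int_0^{2\pi}p^{-\beta}.$$

On the right side, Equation 7 replaces $\Xi$ by $\sigma^4$ times

$$3v_{22}-\frac3\theta-(1-2\theta)v_4=\frac{2-\theta}{3-2\theta}\Big(\theta v_4+\frac{3\alpha}{\theta^2}\Big),$$

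where the first line of Equation 8 has been used. This is Equation 6. Q.E.D.

## Derivation of an Integral Formula for Continuous Schedules

We now drop all differentiability assumptions. Let $\omega(x)$ be the oscillation of $h$ on $[x-\sigma,x+\sigma]$, and set

$$\epsilon=\max\omega,\qquad \Delta=\frac1\sigma\int_0^{2\pi}\omega(x)^3\,dx .$$

Thus Δ measures the cubic variation of $h$ at the scale of the smearing. For each fixed schedule, $\epsilon\to0$ as $\sigma\to0$.

Fix $\rho\ge2$, and consider schedules with $\max p\le\rho\min p$. Unless a particular schedule has been fixed, constants in this section depend only on θ, $k$, and ρ.

**THEOREM 4.** *There exist $\epsilon_0>0$ and a finite signed measure $\nu$ on $\mathbb R^3$, with an exponential moment and with*

$$\kappa_3=\int s_1s_2s_3\,\nu(ds)>0,$$

*such that the following holds. If $\max p\le\rho\min p$ and $\epsilon\le\epsilon_0$, then, uniformly in $x$,*

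$$r_\sigma(x)\ \propto\ e^{O(\epsilon)}\,p(x)^{\beta-1}\int_x^{x+2\pi}p(y)^{-\beta}\,e^{\Psi(x)-\Psi(y)}\,dy. \tag{10}$$

*Here $\Psi$ is absolutely continuous with periodic derivative, $\int_0^{2\pi}|\Psi'|\le C\Delta$, and*

$$\sigma\Psi'(x)=\int\prod_{i=1}^3[h(x+\sigma s_i)-h(x)]\,\nu(ds)+O(\epsilon^4). \tag{11}$$

**PROOF.** We reduce the equation for the stationary density at cuts to a first-order differential equation, and expand its coefficient in the increments of $h$. The linear term produces a power of $p$. The quadratic term is a derivative, because of symmetry, and the cubic term produces Ψ.

Until the last step, measure length in units of σ. The smearing then has variance 1, and the circle has length $L=2\pi/\sigma$. Put

$$w(x)=\int\omega(x+s)(1+|s|)^{-2}ds .$$

Then $w\le2\epsilon$, and $\int_0^Lw^3\le8\Delta$ by Minkowski's inequality. Moreover,

$$w(x+s)\le(1+|s|)^2w(x),\qquad |h(x+s)-h(x)|\le C(1+|s|)^2w(x). \tag{12}$$

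The second inequality holds because the oscillation of $h$ on a unit interval is at most the integral of ω over that interval.

*Step 1. An auxiliary experiment.* Let $y_n$ again be the last rewarded response before trial $n$. Change the reward probability to

$$\frac{p(A_n)}{2\rho\,p(y_n)}=\frac{e^{h(A_n)-h(y_n)}}{2\rho}\in\Big[\frac1{2\rho^2},\frac12\Big].$$

This depends only on an increment of $h$. The sequence of rewarded responses has the same law as before, since in either experiment the next one has distribution proportional to $p(x)\mu(dx)$.

The block construction applies with $s_*=1/(4\rho^2)$. Let $Q(y,z)$ be the density of the displacement $Z$ over a block that starts at $y$. Let $q$ be the stationary density at cuts, extended periodically. Thus

$$q(x)=\int_{\mathbb R}q(y)\,Q(y,x-y)\,dy. \tag{13}$$

In the original experiment, rewarded responses have long-run density proportional to $pr_\sigma$. In the auxiliary one, the strong law for bounded martingale differences lets us compute this density by weighting each response by its reward probability. Summing over blocks and dividing by $p(x)$ gives

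$$r_\sigma(x)\propto\int_{\mathbb R}\frac{q(y)}{p(y)}\,H(y,x-y)\,dy,\qquad
H(y,z)=E_y\sum_{n=1}^\tau e^{h(y)-h(y_n)}\,k(y+z-B_n). \tag{14}$$

*Step 2. Expansion of one block.* Replace $h$ by $th$, with $0\le t\le1$, and call the resulting kernel $Q_t$. Condition on the $G$'s and $S$'s of the block and on $\xi_1,\dots,\xi_{\tau-1}$. Put $R=1+\sum_{i<\tau}|\xi_i|$.

A pattern $\mathbf e$ of rewards determines the first $\tau-1$ responses and the point $B_\tau$. All of them lie within $R$ of $y$. The probability $P_t(\mathbf e)$ of a possible pattern is a product of at most τ factors. Each factor is a smooth function of some $t[h(A_n)-h(y_n)]$, and is bounded away from zero. Leibniz's rule and Equation 12 give

$$|\partial_t^jP_t(\mathbf e)|\le\big(C\tau R^2w(y)\big)^jP_t(\mathbf e)\qquad(j\le4).$$

The last trial is rewarded whatever the value of $\xi_\tau$. Hence

$$Q_t(y,z)=E\sum_{\mathbf e}P_t(\mathbf e)\,k(y+z-B_\tau).$$

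Since τ and $R$ have exponential moments,

$$|\partial_t^jQ_t(y,z)|\le Cw(y)^je^{-a|z|}\qquad(0\le j\le4). \tag{15}$$

The same argument shows that

$$H(y,z)=H_0(z)+O(\epsilon e^{-a|z|}),\qquad 0\le H_0(z)\le Ce^{-a|z|},\qquad \int H_0=E\tau. \tag{16}$$

At $t=0$ the law of the block is independent of $y$ and $h$, and $Q_0(z)$ is an even density. The $j$-th Taylor coefficient of $P_t(\mathbf e)$ at zero is $P_0(\mathbf e)\ell_j(y)$, where $\ell_j(y)$ is a homogeneous polynomial of degree $j$ in increments of $h$ within distance $R$ of $y$. The absolute values of its coefficients sum to at most $(C\tau)^j$. Conservation of probability gives $E_0\ell_j(y)=0$ for $j\ge1$.

Some terminology will keep track of these expansions. An operator $\mathcal Ff(x)=\int f(y)F(x,dy)$ has *order $j$* if

$$\int e^{a|y-x|}\,|F|(x,dy)\le Cw(x)^j .$$

It is a *form of degree $j$* if

$$\mathcal Ff(x)=\int f(x+s_0)\prod_{i=1}^j[h(x+s_i)-h(x)]\,\nu_{\mathcal F}(ds),$$

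where the finite signed measure $\nu_{\mathcal F}$ has an exponential moment and does not depend on $h$ or $L$. We also call the function $\mathcal F1$ a form.

By Equation 12, a form of degree $j$ has order $j$, and orders add under composition, with a smaller $a$. Degrees also add, since an increment between two shifted points is a difference of two increments from $x$. An operator is *regular* if it is a sum of forms of degrees 1, 2, and 3 and an operator of order 4.

Define

$$\mathcal Df(x)=\int f(y)\,[Q(y,x-y)-Q_0(x-y)]\,dy,$$

$$\mathcal Jf(x)=\int f(y)\int_{x-y}^\infty[Q(y,z)-Q_0(z)]\,dz\,dy .$$

Then $(\mathcal Jf)'=-\mathcal Df$. Both operators are regular. Their terms of degree $j$ are, respectively,

$$E_0[f(x-Z)\,\ell_j(x-Z)]\qquad\text{and}\qquad E_0\int_0^Zf(x-z)\,\ell_j(x-z)\,dz .$$

The remainders have order 4 by Equation 15. For $\mathcal J$ we use here that the Taylor remainder of $Q$ has integral zero in $z$, so that its tail integral decays in both directions.

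*Step 3. Inversion of the constant schedule.* Let

$$\kappa(x)=\int_{|x|}^\infty(z-|x|)\,Q_0(z)\,dz,\qquad D=\int\kappa>0.$$

Then $\kappa''=Q_0-\delta_0$, where $\delta_0$ is the unit mass at zero. We claim that there is an even signed measure ζ, with an exponential moment, such that

$$\delta_0=\kappa/D+\zeta*(\delta_0-Q_0). \tag{17}$$

We use the weighted form of Wiener's lemma (Gelfand, Raikov, and Shilov, 1964). It states that if $f\in L^1(e^{a|x|}dx)$ and $1+\hat f$ has no zero in the strip $|\operatorname{Im}t|\le a$, then $1/(1+\hat f)=1+\hat g$ for some $g$ in the same space.

The function $\Phi(t)=1-\hat Q_0(t)+\hat\kappa(t)=(1+t^2)\hat\kappa(t)$ is positive on the real axis. It is analytic in a strip, and tends to 1 at infinity there, so it has no zeros in a narrower strip. The lemma therefore applies to $1/\Phi$.

Since $\Phi(0)=D$, the function $1/\Phi-1/D$ is the transform of an even measure of total mass zero. Integrating that measure twice gives an exponentially decreasing function. Hence

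$$\hat\zeta=\frac1\Phi+\frac{1/\Phi-1/D}{t^2}=\frac1{1-\hat Q_0}-\frac1{Dt^2}$$

defines the required measure.

Set $u=\kappa*q/D$, a positive Lipschitz density on the circle. Equation 13 says that $q-Q_0*q=\mathcal Dq$. Consequently

$$q=u+\mathcal Aq,\qquad u'=D^{-1}\mathcal Jq-c,$$

where $\mathcal A=\zeta*\mathcal D$ is regular and $c$ is a constant. Integrating the second equation over a period gives

$$DcL=\int_0^Lq(y)\,E_yZ\,dy. \tag{18}$$

For small $\epsilon$, the Neumann series for $(1-\mathcal A)^{-1}$ converges in the submultiplicative norm $\sup_x\int e^{a|y-x|}|F|(x,dy)$. Writing this inverse as $1+\mathcal A+\mathcal A^2+\mathcal A^3(1-\mathcal A)^{-1}$ shows that

$$\mathcal B=D^{-1}\mathcal J(1-\mathcal A)^{-1}$$

is regular. We have reached the exact equation

$$u'=\mathcal Bu-c. \tag{19}$$

*Step 4. Reduction to an ordinary differential equation.* The next device resembles the construction of special solutions for equations with small delays (Driver, 1976). Let $b(x,dy)$ be the kernel of $\mathcal B$, and consider

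$$\lambda(x)=\int b(x,dy)\,\exp\int_x^y\lambda. \tag{20}$$

For small $\epsilon$, the right side is a contraction on the periodic functions with $|\lambda|\le a/2$. Its unique fixed point satisfies $|\lambda|\le Cw$.

Put $\Lambda(x)=\int_0^x\lambda$ and $v=u'-\lambda u$. Then

$$u(y)=e^{\Lambda(y)-\Lambda(x)}u(x)+\int_x^ye^{\Lambda(y)-\Lambda(z)}v(z)\,dz. \tag{21}$$

Substitute this in Equation 19 and use Equation 20. The result is $v=\mathcal Cv-c$, where $\mathcal C$ has norm $O(\epsilon)$ on bounded functions. Hence $v=-c(1+O(\epsilon))$. Taking $y=x+L$ in Equation 21 now gives

$$(1-e^{-\Lambda(L)})\,u(x)=c\,(1+O(\epsilon))\,N(x),\qquad N(x)=\int_x^{x+L}e^{\Lambda(x)-\Lambda(z)}dz. \tag{22}$$

If $\Lambda(L)\ne0$, this shows that $u\propto e^{O(\epsilon)}N$. If $\Lambda(L)=0$, then $c=0$ and $v=0$, so $u\propto e^\Lambda\propto N$.

Next, $N'=\lambda N-(1-e^{-\Lambda(L)})$, and

$$|1-e^{-\Lambda(L)}|=\Big|\int_x^{x+L}\lambda(z)\,e^{\Lambda(x)-\Lambda(z)}dz\Big|\le C\epsilon N(x).$$

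Thus $N(y)/N(x)=e^{O(\epsilon|y-x|)}$. Since $(1-\mathcal A)^{-1}-1$ has order 1, it follows that $q\propto e^{O(\epsilon)}N$. Also $p(y)/p(x)=e^{O(\epsilon(1+|y-x|))}$. Equations 14 and 16 therefore give

$$r_\sigma(x)\propto e^{O(\epsilon)}\,N(x)/p(x). \tag{23}$$

*Step 5. The first three terms of λ.* There are forms $\lambda_j$ of degree $j$ such that

$$\lambda=\lambda_1+\lambda_2+\lambda_3+O(w^4),\qquad
\lambda_j(x)=\int\prod_{i=1}^j[h(x+s_i)-h(x)]\,\nu_j(ds). \tag{24}$$

To see this, suppose that λ has been expanded with error $O(w^j)$, where $j\le3$. For $j=1$ this is just the bound $|\lambda|\le Cw$. The exponent in Equation 20 is bounded in absolute value both by $a|y-x|/2$ and by $Cw(x)(1+|y-x|)^3$. Expand the exponential through power $j-1$, and insert the expansions of λ and $\mathcal B$. Products and integrals of forms that arise in this way are again forms. Because $\mathcal B$ has order 1, all remainders are $O(w(x)^{j+1})$. This proves Equation 24 by induction.

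Now replace $h(x)$ by $h(-x)$. Since $k$ and ζ are even, $\mathcal A$ is replaced by its reflection, and $\mathcal J$ and $\mathcal B$ by the negatives of their reflections. By uniqueness in Equation 20, $\lambda(x)$ is replaced by $-\lambda(-x)$. Applying this to $th$ and comparing powers as $t\downarrow0$ gives the same rule for each $\lambda_j$. We may therefore replace $\nu_j$ by its odd part under $s\mapsto-s$.

For the linear term, we have

$$\int_0^x[h(y+s)-h(y)]\,dy=\int_0^s[h(x+y)-h(y)]\,dy .$$

Hence, with $\beta_0=\int s\,\nu_1(ds)$,

$$\int_0^x\lambda_1=\beta_0[h(x)-h(0)]+O(\epsilon),\qquad\int_0^L\lambda_1=0 .$$

For the quadratic term, let $g_{s,t}(x)=[h(x+s)-h(x+t)]^2$. Then

$$2[h(x+s)-h(x)][h(x+t)-h(x)]=g_{s,0}(x)+g_{t,0}(x)-g_{s,t}(x).$$

Since $\nu_2$ is odd, $\lambda_2$ is a superposition of differences $g_{s,t}-g_{-s,-t}$. But

$$g_{s,t}(x)=g_{-s,-t}(x+s+t).$$

Each difference is thus a difference of two translates of one function. Its integral over any interval, however long, is at most $C\epsilon^2(1+|s|+|t|)^3$ in absolute value, and its integral over a period is zero. Therefore

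$$\int_0^x\lambda_2=O(\epsilon^2),\qquad\int_0^L\lambda_2=0 .$$

Define $\Psi(x)=\int_0^x(\lambda-\lambda_1-\lambda_2)$. Then $|\Psi'|\le Cw^3$, $\Psi(L)=\Lambda(L)$, and

$$\Lambda=\beta_0[h-h(0)]+\Psi+O(\epsilon).$$

Substitute in Equation 23 and return to radians. This proves Equations 10 and 11 and the bound on $\int|\Psi'|$, with $\nu=\nu_3$ and with $\beta_0$ in place of β.

*Step 6. The constants.* Neither $\beta_0$ nor $\kappa_3$ depends on the schedule. Fix a smooth schedule with $\max p\le\rho\min p$ and $\int(h')^3>0$. A small positive multiple of $\sin x+\sin2x$, less a constant, will serve as $h$.

For this schedule $\epsilon=O(\sigma)$ and $\Delta=O(\sigma^2)$. So $r_\sigma$ tends to the density proportional to $p^{\beta_0-1}$, and Theorem 2 forces $\beta_0=\beta$.

Equation 11 gives

$$\Lambda(L)=\kappa_3\sigma^2\int_0^{2\pi}(h')^3+O(\sigma^3).$$

In Equation 22, $N$ is comparable to $L$ and $u$ to $1/L$. Thus $c$ equals $\sigma^2\Lambda(L)$ times a factor lying between positive constants.

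By Equation 18, the mean displacement per block is $2\pi Dc$ radians. The mean displacement per reward is the same in the two experiments. The mean number of rewards per auxiliary block lies in $[1,E\tau]$, and the reward frequency in the original experiment lies in $[\min p,1]$. Hence $\Omega_\sigma$ also equals $\sigma^2\Lambda(L)$ times a factor lying between positive constants. Theorem 3 now forces $\kappa_3>0$. Q.E.D.

The power law follows at once.

**THEOREM 5.** *If $\max p\le\rho\min p$ and $\epsilon\le\epsilon_0$, then*

$$\max_x\Big|\log\frac{r_\sigma(x)}{r_*(x)}\Big|\le C(\epsilon+\Delta). \tag{25}$$

*For a schedule that is Hölder with exponent $1/3<\gamma\le1$, the right side is $O(\sigma^\gamma+\sigma^{3\gamma-1})$. It also tends to zero for every continuous schedule of bounded variation.*

**PROOF.** In Equation 10, $|\Psi(x)-\Psi(y)|\le C\Delta$, and $\int_x^{x+2\pi}p^{-\beta}$ does not depend on $x$. Normalizing gives Equation 25. In the Hölder case, $\epsilon=O(\sigma^\gamma)$ and $\Delta=O(\sigma^{3\gamma-1})$. If $h$ has total variation $V$ on the circle, then $\int_0^{2\pi}\omega\le2\sigma V$, so $\Delta\le2V\epsilon^2$. Q.E.D.

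## Sharpness of the Exponent One-Third

Equation 11 suggests how to defeat the law. A ripple in $h$, with wavelength of order σ and height of order $\sigma^{1/3}$, contributes to $\Psi'$ a quantity of order one. By varying its height around the circle we can prescribe Ψ.

**THEOREM 6.** *Fix θ and $k$ as in the axioms, any schedule $p_0$, and $\delta>0$.*

*(a) For every continuously differentiable periodic function χ, there are a schedule $p$, Hölder with exponent 1/3 and satisfying $|p-p_0|<\delta$, and a sequence $\sigma_j\to0$, such that $r_{\sigma_j}$ converges uniformly to the density proportional to $p^{\beta-1}e^\chi$.*

*(b) There is a schedule $p$, Hölder with every exponent less than 1/3 and satisfying $|p-p_0|<\delta$, such that every probability distribution on the circle is the weak limit of $r_\sigma$ along some sequence $\sigma\to0$.*

**PROOF.** By approximation we may suppose that $p_0$ is smooth and less than 1. Put $h_0=\log p_0$. Fix ρ and $\delta'>0$ such that every continuous periodic $h$ within $\delta'$ of $h_0$ defines a schedule with $|p-p_0|<\delta$ and $\max p\le\rho\min p$. With the measure ν of Theorem 4, write

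$$\mathcal T[f](x)=\int\prod_{i=1}^3[f(x+s_i)-f(x)]\,\nu(ds).$$

For $\eta_0(x)=\sin x+\sin2x$, the mean of $(\eta_0')^3$ is $3/2$. The mean of $\mathcal T[\eta_0(\cdot/M)]$ is therefore $\frac32\kappa_3M^{-3}+O(M^{-4})$, which is positive for a large integer $M$. Fix such an $M$, and let η be the multiple of $\eta_0(\cdot/M)$ for which $\mathcal T[\eta]$ has mean 1. We use only widths $\sigma=1/(Mn)$, with $n$ a positive integer, so that $\eta(x/\sigma)$ has period $2\pi$.

Let $g$ and $b$ be smooth periodic functions. Suppose that $h$ is within $\delta'$ of $h_0$ and that

$$|h(x)-g(x)-\sigma^{1/3}b(x)\eta(x/\sigma)|\le\sigma\quad\text{for all }x. \tag{26}$$

Then

$$h(x+\sigma s)-h(x)=\sigma^{1/3}b(x)\,[\eta(x/\sigma+s)-\eta(x/\sigma)]+O(\sigma(1+|s|)).$$

Thus $\epsilon=O(\sigma^{1/3})$, and Equation 11 gives

$$\Psi'(x)=b(x)^3\,\mathcal T[\eta](x/\sigma)+O(\sigma^{1/3}).$$

Since $\mathcal T[\eta]-1$ has a bounded primitive, integration by parts yields

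$$\Psi(y)-\Psi(x)=\int_x^yb^3+O(\sigma^{1/3})\qquad(|y-x|\le2\pi). \tag{27}$$

These constants depend on $g$ and $b$, but not otherwise on $h$.

Now let $\chi_1,\chi_2,\dots$ be any continuously differentiable periodic functions. Choose smooth periodic $b_j$ with $|b_j^3-\chi_j'|\le1/j$, and define

$$h_j(x)=h_{j-1}(x)+\sigma_j^{1/3}\,b_j(x)\,\eta(x/\sigma_j).$$

Starting from $\sigma_0=1$, take each $\sigma_j\le\sigma_{j-1}/2$ so small that:

1. for $g=h_{j-1}$ and $b=b_j$, Equation 26 implies $\epsilon\le\min(\epsilon_0,1/j)$ and an error of at most $1/j$ in Equation 27;
2. $|h_j-h_{j-1}|\le2^{-j}\min(\delta',\sigma_{j-1})$;
3. $\sigma_j\max|b_j'|\le1$ and $\max|b_j|\le\log(1/\sigma_j)$.

By condition 2, the uniform limit $h=\lim h_j$ lies within $\delta'$ of $h_0$ and within $\sigma_j$ of $h_j$. Equation 26 therefore holds at every stage. With $p=e^h$, condition 1 and Equation 10 give

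$$r_{\sigma_j}\propto e^{O(1/j)}\,p^{\beta-1}e^{\chi_j}, \tag{28}$$

because the integral of $p^{-\beta}e^{-\chi_j}$ over a period is independent of its starting point.

By condition 3, the increment of $h_j-h_{j-1}$ over a distance $t$ is at most

$$C(1+\max|b_j|)\,\sigma_j^{1/3}\min(1,t/\sigma_j).$$

Sum separately over $\sigma_j\le t$ and $\sigma_j>t$, using $\sigma_j\le\sigma_{j-1}/2$. If the $b_j$ are uniformly bounded, the sum is $O(t^{1/3})$. In any case it is $O(t^\gamma)$ for each $0<\gamma<1/3$, since $(1+\max|b_j|)\sigma_j^{1/3}\le C_\gamma\sigma_j^\gamma$.

For (a), take every $\chi_j$ equal to χ. The $b_j$ are then uniformly bounded.

For (b), let the $\chi_j$ run through a countable set dense in the continuous periodic functions, each member occurring infinitely often. By Equation 28, every positive continuous density is a uniform limit of a subsequence of $r_{\sigma_j}$. Such densities are weakly dense among all distributions. Q.E.D.

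The behavior in part (b) cannot occur at exponent 1/3 itself. There Δ is bounded, and Equation 25 keeps $r_\sigma/r_*$ between positive constants.

## A Numerical Example and Further Consequences

It is instructive to compare an all-or-none subject, whose response distribution is a single $K_y$ and who, with some fixed positive probability, moves $y$ to the response just rewarded. His transition density from $y$ to $x$ is proportional to $k_\sigma(x-y)p(x)$, which is reversible with respect to $p$. His asymptotic response density is therefore $k_\sigma*p\big/\int p$. As $\sigma\to0$ he matches every continuous schedule, however rough, and he has no net rotation.

Take $p(x)=\frac12+\frac14\cos x$, and let $\sigma\to0$. The all-or-none subject makes the best response 3 times as often as the worst, and is rewarded on $9/16\approx.563$ of the trials. For the linear subject with $\theta=\frac12$, Equation 2 gives a ratio of 27 and a reward frequency of $227/352\approx.645$.

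More generally, for a nonconstant schedule covered by Theorem 5, the limiting plot of $\log r_\sigma$ against $\log p$ is a straight line of slope $2/\theta-1$. The asymptotic histogram thus determines θ and separates these two subjects, with no knowledge of the smearing shape. The limiting reward frequency is $\int p^{2/\theta}\big/\int p^{2/\theta-1}$. If θ is then sent to zero, this tends to the global maximum of $p$, however many local maxima there are.

The order of these limits matters to the proofs, because the constants depend on θ. Schedules that vanish or jump, asymmetric smearing, and response spaces of higher dimension are not treated here.
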